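# Sharp Minimax Rates for High-dimensional Exploratory Item Response Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In multidimensional item response analysis, the logits of $N$ respondents on $J$ items are inner products of $K$-dimensional person and item vectors. When these vectors have squared norm at most $C$ and $n$ responses are observed on average, Chen, Li and Zhang bounded the mean squared error of the constrained joint maximum likelihood estimator by a multiple of $Ce^{C}\sqrt{(N+J)/n}$. Later work sharpened the dependence on $n$, but left an exponential gap in $C$ between upper and lower bounds. We determine the minimax error up to absolute constants, simultaneously in all five parameters and without any sample size condition. For $C\ge1$ it is
$$\min\{C^2,\ Kx,\ \log^2(1+x^{1/4})\},\qquad x=e^{C}(N+J)/n .$$
The rate is attained by reweighting the joint likelihood score, and also by a polynomial-time procedure that does not use $K$. We show that the unweighted estimator does not attain it: its error can be of order $C^2$ while the minimax error tends to zero.

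KEY WORDS: Item response theory, joint maximum likelihood, minimax rate, proper scoring rule, one-bit matrix completion, max-norm

## 1 Introduction

Multidimensional item response models explain binary responses to many items by a smaller number of latent traits (Reckase, 2009). When both respondents and items are numerous, the person and item parameters can be estimated together as fixed effects, as Haberman (1977) showed for the Rasch model. Chen, Li and Zhang (2019) developed this approach for the multidimensional logistic model. Their constrained joint maximum likelihood estimator (CJMLE) restricts every person and item vector to squared norm at most $C$. Building on Davenport et al. (2014), their main theorem bounds the mean squared error of the fitted logits by a multiple of
$$Ce^{C}\sqrt{(N+J)/n},\tag{1}$$
for fixed $K$ and $n\ge (N+J)\log(NJ)$.

Several stronger results are available. Under sampling with replacement, the max-norm analysis of Cai and Zhou (2013) gives (1) with a constant free of $K$. For logits bounded by $\alpha$, their upper and lower bounds carry the factors $e^{\alpha}$ and $e^{\alpha/4}$. Faster rates under exact low rank were obtained by Bhaskar and Javanmard (2015), Klopp et al. (2015) and Chen, Li and Zhang (2020). The sharpest bound for the CJMLE that we know is Theorem 2 of Chen and Li (2022). In our notation, and outside very sparse designs, it is of order
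$$e^{2C}K(N+J)/n.\tag{2}$$
They prove a matching lower bound for fixed $C$ when $n\ge K^2(N+J)$.

The dependence on $C$ matters, because $C$ grows linearly in $K$ when each coordinate is of order one. The simulations of Chen, Li and Zhang (2019), for instance, take $C=2.25K$. Both (1) and (2) need more than $e^{2C}(N+J)$ responses before they become small.

Two recent papers track the curvature of the likelihood more closely. Huang and Gu (2026) analyze gradient descent under incoherence and signal strength conditions. Their squared errors scale with the largest response variance divided by the square of the smallest, which is again of order $e^{2C}$ when the logits range over $[-C,C]$. Lee et al. (2025) correct a pilot estimate by the inverse Hessian. This gives a better dependence on the curvature, up to logarithmic factors, once the sample is large enough for the pilot to be accurate. Even for linear matrix completion, Liu and Weng (2024) list the sharp dependence on the entry bound and the noise level as a question for future work.

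In this paper we find the minimax error over the parameter space of Chen, Li and Zhang (2019) for every $N,J,K,n$ and $C$. Our bound is smaller than (1) by a factor of at least $\max(C,1)e^{C/2}$, and smaller than (2) by a factor of at least $e^{C}$. For $C\ge 1$, uniformly consistent estimation is possible exactly when $n/\{e^C(N+J)\}\to\infty$, whatever the number of traits. Our estimator keeps the constraints of the CJMLE and changes its loss. We also prove that, when $K$ is unrestricted, the exponent $2C$ in the sample size requirement of the CJMLE itself cannot be lowered. For bounded $C$, our rate reduces to the smaller of (1) and (2), so the new content is its uniformity in $C$.

Our loss is related to the exponential loss of boosting (Friedman et al., 2000) and to the weighted proper scoring rules of Buja et al. (2005). We use Grothendieck's inequality as in Srebro and Shraibman (2005) and Guédon and Vershynin (2016), together with the graph regularization theorem of Le et al. (2017). Hadamard product inequalities also appear in Chen and Li (2022). The new step is a lower bound on the excess loss that is linear in entrywise exponentials of the logit matrix. After scaling, these exponentials have max-norm at most one for every $C$.

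Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Method

### 2.1 Model

Let $f(m)=e^m/(1+e^m)$. The responses $Y_{ij}\in\{0,1\}$, for $i\le N$ and $j\le J$, are independent with
$$P(Y_{ij}=1)=f(m^*_{ij}),\qquad M^*=(m^*_{ij})=\Theta^*(A^*)^\top .$$
The rows of $\Theta^*$ and $A^*$ are the person vectors $\theta_i^*\in\mathbb R^K$ and the item vectors $a_j^*\in\mathbb R^K$. The indicator $\omega_{ij}$ equals one when $Y_{ij}$ is observed, and $n=\sum_{i,j}E\omega_{ij}>0$. For $C>0$, the parameter space is
$$\mathcal M_K=\{\Theta A^\top:\ \theta_i,a_j\in\mathbb R^K,\ \|\theta_i\|^2\le C,\ \|a_j\|^2\le C\ \text{ for all }i,j\}.$$
We measure error by the scaled Frobenius loss $R(M)=\|M-M^*\|_F^2/(NJ)$. Throughout, we write
$$d=N+J,\qquad p=\frac n{NJ},\qquad x=\frac{e^Cd}{n},\qquad b=\min(C,1),$$
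and
$$\psi_0=\min\{C^2,\ \log^2(1+b^{1/2}x^{1/4})\},\qquad \psi=\min\{\psi_0,\ Kx\}.\tag{3}$$

The spectral norm, nuclear norm and largest absolute entry of a matrix are denoted by $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The max-norm $\|X\|_{\max}$ is the minimum of $\max_i\|u_i\|\max_j\|v_j\|$ over all factorizations $X_{ij}=u_i^\top v_j$, in any dimension. It is a norm and dominates $\|X\|_\infty$. The convex set
$$\mathcal B=\{M:\|M\|_{\max}\le C\}$$
contains every $\mathcal M_K$.

### 2.2 Weighted Constrained Joint Estimator

The CJMLE, denoted by $\check M$, is any maximizer over $\mathcal M_K$ of
$$l(M)=\sum_{i,j}\omega_{ij}\{Y_{ij}m_{ij}-\log(1+e^{m_{ij}})\}.$$
Put $s_{ij}=2Y_{ij}-1$. We replace $-l$ by
$$L(M)=\sum_{i,j}\omega_{ij}\,\phi(s_{ij}m_{ij}),\qquad \phi(z)=6e^{-z/6}+\tfrac65e^{-5z/6},$$
and define
$$\hat M=\hat\Theta\hat A^\top\in\arg\min_{M\in\mathcal M_K}L(M).\tag{4}$$

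To interpret this loss, let $g(z)=-\phi'(z)=e^{-z/6}+e^{-5z/6}$. Since $g(-z)=e^zg(z)$,
$$\frac{\partial}{\partial m}\phi(s_{ij}m)=-\{g(m)+g(-m)\}\{Y_{ij}-f(m)\}.$$
This is the likelihood score multiplied by a weight of order $f'(m)^{-5/6}$. The weight protects the nearly deterministic responses, which carry little information, from the noise in the others.

### 2.3 Algorithm

The function $L$ is convex in $M$, so the alternating projected gradient scheme of Chen, Li and Zhang (2019) applies to (4) after a change of gradient. That scheme is not guaranteed to find a global minimum. The following procedure uses only convex programs and does not require $K$. The constant $c_2$ is specified in Proposition 1.

**Algorithm 1.**

1. Compute $M_0\in\mathcal B$ that minimizes $L(M)$ over $\mathcal B$ to within $bd$.
2. Compute $M_1\in\mathcal B$ that minimizes $L(M)+\lambda\|M\|_*$ over $\mathcal B$ to within $bd$, where $\lambda=c_2e^{C/3}\sqrt{pd}$.
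3. Output the Frobenius projection $\tilde M$ of $M_1$ onto the ball $\{M:\|M-M_0\|_F^2\le c_2NJ\psi_0\}$.

The set $\mathcal B$ consists of the off-diagonal blocks of $d\times d$ positive semidefinite matrices whose diagonal entries are at most $C$. The ellipsoid method therefore reaches the stated accuracy in time polynomial in $d$ and $C$.

## 3 Theory

We make two assumptions.

**A1.** $M^*\in\mathcal M_K$.

**A2.** The $\omega_{ij}$ are independent of each other and of the responses. For some $\kappa\ge1$, the probabilities $p_{ij}=P(\omega_{ij}=1)$ satisfy $p/\kappa\le p_{ij}\le\kappa p$.

The case $\kappa=1$ is the setting of Chen, Li and Zhang (2019). The positive constants $c,c_1,c_2,\dots$ depend on $\kappa$ only, and $c$ may change from line to line.

**Theorem 1.** *Under A1 and A2, for all $N,J,K,n$ and $C$,*
$$\frac1{NJ}\|\hat\Theta\hat A^\top-\Theta^*(A^*)^\top\|_F^2\le c_1\psi$$
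*with probability at least $1-7/(N+J)$. Moreover, $E\,R(\hat M)\le c_1\psi$.*

No estimator can do better, for any value of the five parameters.

**Theorem 2.** *Under A2, for all $N,J,K,n$ and $C$, every estimator $\bar M$ satisfies*
$$\sup_{M^*\in\mathcal M_K}P\{R(\bar M)\ge c_3\psi\}\ge 1/7.$$
*Hence $\inf_{\bar M}\sup_{M^*\in\mathcal M_K}E\,R(\bar M)$ is of order $\psi$.*

We add three remarks. First, for $C\ge1$ there are three regimes:
$$\psi\asymp\begin{cases}e^CK(N+J)/n, & x\le K^{-2},\\[2pt] e^{C/2}\sqrt{(N+J)/n}, & K^{-2}\le x\le1,\\[2pt] \min\{C^2,\log^2(ex)\}, & x\ge1.\end{cases}$$
In particular, $\psi\to0$ if and only if $x\to0$. Second, we always have $\psi\le\min(b\sqrt x,Kx)$, whereas (1) equals $Ce^{C/2}\sqrt x$ and (2) equals $e^CKx$. This gives the comparisons stated in the Introduction. Third, no power of $C$ multiplies the exponential in the first two regimes, although the parameter space has radius $C$.

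The same rate can be reached in polynomial time without knowing the number of traits.

**Proposition 1.** *There are constants $c_2$ and $c_4$ such that, under A1 and A2, the output of Algorithm 1 satisfies $R(\tilde M)\le c_4\psi$ with probability at least $1-7/(N+J)$, and $E\,R(\tilde M)\le c_4\psi$.*

We next ask whether the weights are needed. A standard likelihood argument (see Wong and Shen, 1995) shows that the CJMLE is within a logarithmic factor of optimal in the first regime.

**Proposition 2.** *Under A1 and A2, $R(\check M)\le cKx\log(e+C+n/d)$ with probability at least $1-2e^{-d}$.*

In the second regime, the CJMLE can be as inaccurate, up to a constant factor, as the estimate that sets every logit to zero.

**Theorem 3.** *Fix $\gamma\in(1,2)$ and let $C\to\infty$, with $J=2\lceil e^{\gamma C}\rceil$, $N\ge J$, $K\ge2C\sqrt J$ and no missing responses. There are matrices $M^*\in\mathcal M_K$ for which, with probability tending to one, every CJMLE satisfies*
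$$R(\check M)\ge c(2-\gamma)^2C^2,\qquad\text{while}\qquad R(\hat M)\le c_1e^{-(\gamma-1)C/2}.$$

In this example, $n/(N+J)$ is of order $e^{\gamma C}$ and $K$ may be as small as a multiple of $\sqrt J\log J$. The CJMLE gains more likelihood by fitting noise on items of moderate difficulty than it loses by misfitting the very hard items.

We finally turn to the loadings. Let $V^*$ and $\hat V$ be the column spaces of $A^*$ and $\hat A$. Write $\sin\angle(V^*,\hat V)$ for the largest distance from a unit vector in $V^*$ to $\hat V$. We use the signal condition of Chen, Li and Zhang (2019).

**A3.** The $K$th singular value of $M^*$ satisfies $\sigma_K^*\ge C_3\sqrt{NJ}$ for some $C_3>0$.

**Corollary 1.** *Under A1–A3, with probability at least $1-7/(N+J)$,*
$$\sin\angle(V^*,\hat V)\le \sqrt{c_1\psi}\,/\,C_3 .$$

## 4 Discussion

Theorems 1 and 2 determine the worst-case error for the logit matrix in the norm-constrained item response model. The effective sample size is $ne^{-C}$. A fixed reweighting of the likelihood score uses it fully, and the unweighted likelihood need not.

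These are worst-case results. They do not imply that weighting helps for a particular well-conditioned test, and we have not compared the estimators numerically. Three questions remain. First, Proposition 2 and Theorem 3 do not determine the worst-case error of the CJMLE for every $K$. Second, our procedures take $C$ as known. Third, we do not claim that Corollary 1 is optimal, since the loading space may be easier to estimate than the logit matrix when $N$ is much larger than $J$.

## 5 Appendix

### 5.1 Proof of Theorem 1

Put $q=pe^{-C}$, so that $qNJ=d/x$. For $M\in\mathcal B$, write $\Delta=M-M^*$ and define
$$F^\pm(M)_{ij}=e^{-(C\pm m_{ij})/6},\qquad H^\pm=6\{F^\pm(M)-F^\pm(M^*)\}.$$

**Lemma 1.** *For every $M\in\mathcal B$,*
$$\|H^\pm\|_\infty\le6,\qquad \|H^\pm\|_{\max}\le12b,\qquad \|H^\pm\|_*\le\|\Delta\|_*.$$

*Proof.* The entrywise product satisfies the standard inequalities
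$$\|X\circ X'\|_{\max}\le\|X\|_{\max}\|X'\|_{\max},\qquad \|X\circ X'\|_*\le\|X\|_{\max}\|X'\|_*.\tag{5}$$
The first follows by taking tensor products of the factors. For the second, let $X=UV^\top$ be an optimal factorization and let $u,v$ be unit vectors. Then
$$\|X\circ uv^\top\|_*\le\|\mathrm{diag}(u)U\|_F\,\|\mathrm{diag}(v)V\|_F\le\|X\|_{\max},$$
and we sum over the singular value decomposition of $X'$.

The all-ones matrix has max-norm one. Expanding the exponential and using (5) gives, for $M\in\mathcal B$,
$$\|F^\pm(M)\|_{\max}\le e^{-C/6}\sum_{k\ge0}\frac{(C/6)^k}{k!}=1.$$
The entries of $F^\pm(M)$ lie in $[0,1]$. Thus $\|H^\pm\|_\infty\le6$ and $\|H^\pm\|_{\max}\le12$. Moreover,
$$H^\pm=\mp\,\Delta\circ\int_0^1F^\pm(M^*+t\Delta)\,dt .$$
The integral has max-norm at most one because $\mathcal B$ is convex. By (5), $\|H^\pm\|_*\le\|\Delta\|_*$ and $\|H^\pm\|_{\max}\le2C$. ∎

Now define
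$$\xi^\pm_{ij}=\omega_{ij}1\{s_{ij}=\pm1\},\qquad \pi^\pm_{ij}=E\xi^\pm_{ij}=p_{ij}f(\pm m^*_{ij}),\qquad \beta^\pm_{ij}=e^{-2C/3}\big(1+e^{\mp2m^*_{ij}/3}\big).$$
Let $Z^\pm_{ij}=\beta^\pm_{ij}(\xi^\pm_{ij}-\pi^\pm_{ij})$. These two noise matrices do not depend on $M$. Since $(1+y)^{3/2}\le\sqrt2(1+y^{3/2})$ and $(1+e^{-m})f(m)=1$, we have
$$0<\beta^\pm_{ij}<2,\qquad (\beta^\pm_{ij})^{3/2}\pi^\pm_{ij}\le\sqrt2\,p_{ij}e^{-C}\le Q:=\sqrt2\,\kappa q.\tag{6}$$

**Lemma 2.** *For every $M\in\mathcal B$,*
$$e^{-5C/6}\{L(M)-L(M^*)\}\ \ge\ \frac{6q}{\kappa}\sum_{i,j}\{\cosh(\Delta_{ij}/6)-1\}+\langle Z^+,H^+\rangle+\langle Z^-,H^-\rangle .$$

*Proof.* Apply the inequality $y^5-1\ge5(y-1)$ with $y=e^{-v/6}$. It gives, for all real $z$ and $v$,
$$\phi(z+v)-\phi(z)\ge6g(z)(e^{-v/6}-1).$$
Direct substitution shows that
$$6e^{-5C/6}g(\pm m^*_{ij})(e^{\mp\Delta_{ij}/6}-1)=\beta^\pm_{ij}H^\pm_{ij}.\tag{7}$$
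Taking $z=s_{ij}m^*_{ij}$ and $v=s_{ij}\Delta_{ij}$, we see that the left side of the lemma is at least $\sum_\pm\sum_{i,j}\xi^\pm_{ij}\beta^\pm_{ij}H^\pm_{ij}$.

It remains to bound the mean of this sum. The function $fg$ is even, and $f(|m|)g(|m|)\ge e^{-C/6}/2$ for $|m|\le C$. By (7),
$$\sum_\pm\pi^\pm_{ij}\beta^\pm_{ij}H^\pm_{ij}=12p_{ij}e^{-5C/6}f(m^*_{ij})g(m^*_{ij})\{\cosh(\Delta_{ij}/6)-1\}\ge\frac{6q}\kappa\{\cosh(\Delta_{ij}/6)-1\}.$$
This proves the lemma. ∎

To control the noise, we use two published results. The first is Grothendieck's inequality:
$$|\langle Z,H\rangle|\le2\|H\|_{\max}\max_{u\in\{\pm1\}^N,\ v\in\{\pm1\}^J}u^\top Zv .\tag{8}$$
The second is the following special case of Theorem 2.1 of Le et al. (2017). They take $D$ to be $d$ times the largest edge probability, and increasing $D$ only weakens the statement.

**Lemma 3** (Le et al., 2017). *Let $X$ be the adjacency matrix of a graph on $d$ vertices whose edges are independent and have probabilities at most $D/d$. For $r\ge1$, the following holds with probability at least $1-d^{-r}$. Delete all edges meeting an arbitrary set of at most $10d/D$ vertices. If the remaining graph has adjacency matrix $X'$ and maximal degree $D'$, then*
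$$\|X'-EX\|_2\le cr^{3/2}(\sqrt D+\sqrt{D'}),$$
*where $c$ is absolute.*

**Lemma 4.** *Let $Z_{ij}=\beta_{ij}(\xi_{ij}-\pi_{ij})$, where the $\xi_{ij}$ are independent Bernoulli$(\pi_{ij})$ variables, $0\le\beta_{ij}<2$ and $\beta_{ij}^{3/2}\pi_{ij}\le Q$.*

*(a) With probability at least $1-e^{-d}$, for all $H$,*
$$|\langle Z,H\rangle|\le6(\sqrt{QNJd}+d)\|H\|_{\max}.$$

*(b) If $Qd\ge1$, then with probability at least $1-3/d$, for all $H$,*
$$|\langle Z,H\rangle|\le c\sqrt{Qd}\,\|H\|_*+14d\|H\|_\infty .$$

*Proof.* (a) For fixed sign vectors, $u^\top Zv$ is a sum of independent centered variables bounded by $2$, with total variance at most $\sqrt2QNJ$. By Bernstein's inequality, it exceeds $3(\sqrt{QNJd}+d)$ with probability at most $e^{-2d}$. Take a union bound over the $2^d$ pairs $(u,v)$ and apply (8).

(b) Expand the weights in binary as $\beta_{ij}=\sum_{k\ge0}2^{-k}\epsilon_{ijk}$, with $\epsilon_{ijk}\in\{0,1\}$. Then
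$$Z=\sum_{k\ge0}2^{-k}(X_k-EX_k),\qquad (X_k)_{ij}=\epsilon_{ijk}\xi_{ij}.$$
If $\epsilon_{ijk}=1$, then $\beta_{ij}\ge2^{-k}$ and hence $\pi_{ij}\le2^{3k/2}Q$. Thus $X_k$ describes a bipartite graph on $d$ vertices with edge probabilities at most $D_k/d$, where
$$D_k=\min(d,\,2^{3k/2}Qd)\in[1,d].$$

Let $t_k=\lceil d/D_k\rceil$, so that $t_k\le\min(d,2d/D_k)$. The number of edges meeting a fixed set of $t_k$ vertices is a sum of independent Bernoulli variables with mean at most $2d$. By Chernoff's bound, the probability that some such set meets more than $(k+6)d$ edges is at most
$$2^d\exp\{2(e-1)d-(k+6)d\}\le e^{-(k+1)d}.$$

Suppose that no such set exists, and delete the edges meeting the $t_k$ vertices of largest degree. At most $(k+6)d$ edges are deleted. Every other vertex has degree at most $2(k+6)d/t_k\le2(k+6)D_k$. Let $X_k'$ describe the remaining graph. Apply Lemma 3 with $r=k+1$ and restrict to the off-diagonal block. Outside a further event of probability $d^{-(k+1)}$,
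$$\|X_k'-EX_k\|_2\le c(k+6)^2\,2^{3k/4}\sqrt{Qd}.$$

The failure probabilities sum over $k$ to at most $3/d$. When no failure occurs, write $Z=Z'+Z''$ with
$$Z'=\sum_k2^{-k}(X'_k-EX_k),\qquad Z''=\sum_k2^{-k}(X_k-X_k').$$
Then
$$\|Z'\|_2\le c\sqrt{Qd}\sum_{k\ge0}(k+6)^22^{-k/4},\qquad \sum_{i,j}|Z''_{ij}|\le d\sum_{k\ge0}(k+6)2^{-k}=14d .$$
The first series converges, and (b) follows by duality of norms. ∎

*Proof of Theorem 1.* By (6), Lemma 4 applies to $Z^+$ and to $Z^-$. When $x\le1$, we have $Qd\ge d^2/(xNJ)\ge1$. Let $\mathcal E$ be the event that part (a) holds for both matrices and, if $x\le1$, part (b) also holds for both. Then $P(\mathcal E)\ge1-7/d$. Steps 1 and 2 take place on $\mathcal E$.

*Step 1: the bound $\psi_0$.* Let $M\in\mathcal B$ satisfy $L(M)\le L(M^*)+bd$, and write $R=R(M)$. Lemmas 1, 2 and 4(a), together with $qNJ=d/x$, give
$$\frac1{NJ}\sum_{i,j}\{\cosh(\Delta_{ij}/6)-1\}\le cb(\sqrt x+x).$$
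The function $y\mapsto\cosh(\sqrt y/6)$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. By Jensen's inequality, the left side is at least $2\sinh^2(\sqrt R/12)$. Using $e^y\le1+2\sinh y$ for $y\ge0$, we obtain
$$\sqrt R\le12\log\Big(1+c\sqrt{b(\sqrt x+x)}\Big).\tag{9}$$

We also have $R\le4C^2$, and $\log(1+cy)\le c\log(1+y)$ for $c\ge1$. There are three cases.

- If $x\le1$, then (9) gives $\sqrt R\le c\log(1+b^{1/2}x^{1/4})$.
- If $x>1$ and $C\ge1$, the same bound follows from $\log(1+\sqrt x)\le2\log(1+x^{1/4})$.
- If $x>1$ and $C<1$, then $\psi_0\ge C^2\log^22$, so $R\le 4C^2$ suffices.

In every case, $R(M)\le c\psi_0$.

*Step 2: the bound $Kx$.* If $x>1$, then $\psi_0\le\sqrt x\le Kx$ and there is nothing to prove. Suppose that $x\le1$. Lemmas 1, 2 and 4(b), with $\cosh y-1\ge y^2/2$, give for all $M\in\mathcal B$
$$\frac q{12\kappa}\|\Delta\|_F^2\le e^{-5C/6}\{L(M)-L(M^*)\}+c_5\sqrt{qd}\,\|\Delta\|_*+168d.\tag{10}$$
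For $M=\hat M$, the first term on the right is nonpositive and $\|\Delta\|_*\le\sqrt{2K}\|\Delta\|_F$. Solving the quadratic inequality gives $\|\Delta\|_F^2\le cKd/q$, that is, $R(\hat M)\le cKx$. Together with Step 1, this proves the probability bound.

*Step 3: the expectation.* The complement of $\mathcal E$ contributes at most $28C^2/d$ to $E\,R(\hat M)$. Since $n\le d^2$, we have $x\ge e^C/d\ge C^2/d$. By concavity of the logarithm,
$$\log(1+b^{1/2}x^{1/4})\ge b^{1/2}d^{-1/4}\log(1+e^{C/4})\ge\frac{C}{4d^{1/4}}.$$
Hence $\psi\ge C^2/(16d)$, and the contribution is at most $c\psi$. ∎

### 5.2 Proof of Theorem 2

We use Assouad's method near the boundary of the parameter space. By symmetry, assume that $N\ge J$. Then $pJe^{-C}\le2/x$ and $x\ge1/J$.

Choose an integer $1\le k\le\min\{J,\max(1,K-1)\}$ and a number $0<h\le C$. Set
$$\delta^2=\min\Big\{\frac{h^2}k,\ \frac{kxe^{-2h}}{16\kappa}\Big\}.\tag{11}$$
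Divide the items into $k$ groups with sizes between $J/(2k)$ and $2J/k$, and let $t(j)$ be the group of item $j$. For $\tau\in\{\pm1\}^{N\times k}$, define
$$m^\tau_{ij}=C-h+\delta\tau_{i,t(j)}.$$

These matrices belong to $\mathcal M_K$. If $k=1$, take the scalars $a_j=\sqrt C$ and $\theta_i=(C-h+\delta\tau_{i1})/\sqrt C$. If $k\ge2$, take
$$\theta_i=\big(\sqrt{C-h},\ \delta\tau_i/\sqrt h\big),\qquad a_j=\big(\sqrt{C-h},\ \sqrt h\,e_{t(j)}\big),$$
where $\tau_i$ is row $i$ of $\tau$ and $e_t$ is a standard basis vector. In both cases, pad with zeros to dimension $K$.

All logits are at least $C-2h$, and $f'(m)\le e^{-m}$. Flipping one coordinate of $\tau$ changes at most $2J/k$ logits, each by $2\delta$. The Kullback–Leibler divergence between the two laws of the observed data is therefore at most
$$\kappa p\cdot\frac{2J}k\cdot2\delta^2e^{2h-C}\le\frac{8\kappa\delta^2e^{2h}}{kx}\le\frac12 .$$
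By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior on $\tau$, every estimate of a coordinate is thus wrong with probability at least $1/4$.

Given $\bar M$, estimate $\tau_{it}$ by the sign of the average of $\bar m_{ij}-(C-h)$ over group $t$. Let $W$ be the fraction of wrong signs. Each wrong sign contributes at least $\delta^2J/(2k)$ to the squared error, so $R(\bar M)\ge W\delta^2/2$. Since $EW\ge1/4$ and $W\le1$, we have $P(W\ge1/8)\ge1/7$. Consequently, for some $\tau$,
$$P\{R(\bar M)\ge\delta^2/16\}\ge1/7 .$$

It remains to choose $k$ and $h$ so that $\delta^2\ge c\psi$.

- If $x<b^2$, take $h=b$ and $k=\min\{\max(1,K-1),\lfloor b/\sqrt x\rfloor\}$. Then $k\le\sqrt J$ and $kx\le b^2/k$. Hence $\delta^2\ge ckx\ge(c/2)\min(Kx,b\sqrt x)\ge(c/2)\psi$.
- If $x\ge b^2$ and $C\le1$, take $k=1$ and $h=C$. Then $\delta^2\ge cC^2\ge c\psi$.
- If $x\ge1$ and $C>1$, take $k=1$ and $h=\sqrt{\psi_0}\le\log(1+x^{1/4})$. Then $xe^{-2h}\ge\sqrt x/4\ge h^2/4$, so $\delta^2\ge c\psi_0\ge c\psi$. ∎

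### 5.3 Proof of Theorem 3

Here $x\le2e^C/J\le e^{-(\gamma-1)C}$, so the claim about $\hat M$ follows from Theorem 1.

Put
$$T=J/2,\qquad h=C-\tfrac12\log T,\qquad k=\lceil2C\sqrt T\rceil.$$
Then $h/C\to1-\gamma/2$. For large $C$, we have $0<h\le C$ and $k\le\min(K-1,T)$. Let $\theta_i^*=\sqrt Ce_1$ for all $i$. Let $a_j^*=-\sqrt Ce_1$ for $j\le T$, and $a_j^*=0$ for $j>T$. The true logits are thus $-C$ on the first half of the items and $0$ on the second half.

Let $U=(Y_{ij}-1/2)_{i\le N,\,j>T}$. Divide the second half of the items into $k$ groups of size at least $T/(2k)$, with group labels $t(j)$. Let $S_{it}$ be the sum of row $i$ of $U$ over group $t$. With probability tending to one,
$$\sum_{i}\sum_{j\le T}Y_{ij}\le2NTe^{-C},\qquad \|U\|_2\le c\sqrt N,\qquad \sum_{i,t}|S_{it}|\ge\frac{N\sqrt{Tk}}8.\tag{12}$$
The first bound follows from Chebyshev's inequality, because $NTe^{-C}\to\infty$. The second is the usual bound for a matrix of independent signs (Vershynin, 2018, Theorem 4.4.5). For the third, Khintchine's inequality shows that a sum of $m$ independent signs has mean absolute value at least $\sqrt{m/2}$. The third sum therefore has mean at least $N\sqrt{Tk}/4$ and variance at most $NT/4$, and Chebyshev's inequality applies.

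Assume (12), and write $G(M)=l(M)-l(M^*)$. An entry with $j>T$ contributes
$$U_{ij}m_{ij}-\log\cosh(m_{ij}/2)\tag{13}$$
to $G(M)$, and $0\le\log\cosh(m/2)\le m^2/8$.

*An accurate matrix gains little likelihood.* Let $M=\Theta A^\top\in\mathcal M_K$, write $R=R(M)$, and let $\bar\theta$ be the mean of the $\theta_i$. For $j\le T$, the constraints imply
$$\|\theta_i+a_j\|^2\le2(C+m_{ij})=2\Delta_{ij}.$$
The mean minimizes the sum of squared distances. By the Cauchy–Schwarz inequality,
$$\sum_i\|\theta_i-\bar\theta\|^2\le\frac1T\sum_i\sum_{j\le T}\|\theta_i+a_j\|^2\le2N\sqrt{2R}.$$

Let $M^{(2)}$ be the last $T$ columns of $M$, and split its entries as $\bar\theta^\top a_j+(\theta_i-\bar\theta)^\top a_j$. The first part is the matrix of column means. It has rank at most one and Frobenius norm at most $\|M^{(2)}\|_F\le\sqrt{2NTR}$. Since $R\le4C^2$,
$$\|M^{(2)}\|_*\le\sqrt{2NTR}+\big(2N\sqrt{2R}\big)^{1/2}\sqrt{TC}\le4\sqrt{NTC}\,R^{1/4}.$$
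An entry with $j\le T$ contributes at most $2CY_{ij}$ to $G(M)$, because $m_{ij}\ge m^*_{ij}$. Combining this with (12) and (13) gives
$$G(M)\le N\sqrt T\,\big(c\sqrt C\,R^{1/4}+4Ce^{-h}\big).\tag{14}$$

*A feasible matrix gains much likelihood.* Let $\tau_{it}\in\{\pm1\}$ be the sign of $S_{it}$. Define $M'\in\mathcal M_K$ by
$$\theta_i=\big(\sqrt{C-h},\ \sqrt{h/k}\,\tau_i\big),\qquad a_j=-\sqrt Ce_1\ \ (j\le T),\qquad a_j=\sqrt Ce_{1+t(j)}\ \ (j>T).$$
For $j\le T$ we have $-C\le m'_{ij}\le h-C$. These entries contribute at least $-NTe^{h-C}=-N\sqrt T$ in total. For $j>T$ we have $m'_{ij}=\sqrt{hC/k}\,\tau_{i,t(j)}$. By (12), (13) and $k\ge2C\sqrt T$,
$$G(M')\ge\frac{N\sqrt{ThC}}8-\frac{NThC}{8k}-N\sqrt T\ge N\sqrt T\Big(\frac{\sqrt{hC}}{16}-1\Big).$$

Every CJMLE satisfies $G(\check M)\ge G(M')$. Since $Ce^{-h}\to0$, comparison with (14) gives $R(\check M)\ge ch^2$ for large $C$. The theorem follows from $h/C\to1-\gamma/2$. ∎

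### 5.4 Proofs of the Propositions and the Corollary

*Proof of Proposition 1.* Work on the event $\mathcal E$ of Section 5.1. Step 1 there gives $R(M_0)\le c\psi_0$. Choose $c_2$ at least as large as this constant and $c_5$. The ball in Algorithm 1 then contains $M^*$, so
$$R(\tilde M)\le\min\{4c_2\psi_0,\ R(M_1)\}.$$
It suffices to show that $R(M_1)\le cKx$ when $x\le1$.

Let $\Delta=M_1-M^*$. Since $e^{-5C/6}\lambda=c_2\sqrt{qd}$, inequality (10) and the definition of $M_1$ give
$$\frac q{12\kappa}\|\Delta\|_F^2\le c_2\sqrt{qd}\,\big(\|M^*\|_*-\|M_1\|_*+\|\Delta\|_*\big)+169d .$$
We use the standard nuclear norm decomposition (Negahban and Wainwright, 2011). Let $\Delta_2$ be obtained by projecting $\Delta$, on the left and right, onto the orthogonal complements of the column and row spaces of $M^*$. Then $\Delta_1=\Delta-\Delta_2$ has rank at most $2K$ and $\|\Delta_1\|_F\le\|\Delta\|_F$. Also,
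$$\|M_1\|_*\ge\|M^*\|_*+\|\Delta_2\|_*-\|\Delta_1\|_* .$$
The term in parentheses is therefore at most $2\|\Delta_1\|_*\le2\sqrt{2K}\|\Delta\|_F$. It follows that $\|\Delta\|_F^2\le cKd/q$, as required.

Finally, $\tilde M$ lies on the segment from $M_0$ to $M_1$, and hence in $\mathcal B$. The bound in expectation follows as in Step 3 of Section 5.1. ∎

*Proof of Proposition 2.* Let $\eta=d/(n+d)$. Cover each parameter ball at radius $\eta/(2\sqrt C)$. This yields an $\eta$-net $\mathcal N\subset\mathcal M_K$ for $\|\cdot\|_\infty$, with
$$\log|\mathcal N|\le Kd\log(1+4C/\eta).$$

The Hellinger affinity between Bernoulli laws with logits $m$ and $m^*$ is $\cos\{\vartheta(m)-\vartheta(m^*)\}$, where $\vartheta=\arcsin\sqrt f$. On $[-C,C]$ we have $\vartheta'\ge e^{-C/2}/4$. Since $\cos y\le1-y^2/3$ for $|y|\le\pi/2$, the affinity is at most $1-e^{-C}(m-m^*)^2/48$. With $G(M)=l(M)-l(M^*)$, independence gives
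$$Ee^{G(M)/2}\le\exp\{-dR(M)/(48\kappa x)\}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-d}$,
$$\frac{dR(M)}{48\kappa x}\le-\frac{G(M)}2+\log|\mathcal N|+d\qquad\text{for all }M\in\mathcal N .$$

By Chernoff's bound, $\sum_{i,j}\omega_{ij}\le2n+d$ with probability at least $1-e^{-d}$. Each term of $l$ is 1-Lipschitz in its logit. On these two events, the net point $M$ nearest to $\check M$ therefore has $G(M)\ge-2d$, and
$$R(M)\le48\kappa x\{2+K\log(1+4C/\eta)\}.$$
The result follows from $R(\check M)\le2R(M)+2\eta^2$ and $\eta^2\le x$. ∎

*Proof of Corollary 1.* Under A3, the row space of $M^*$ is $V^*$. A unit vector $v\in V^*$ can therefore be written as $(M^*)^\top u$ with $\|u\|\le1/\sigma_K^*$. Since $\hat M^\top u\in\hat V$, the distance from $v$ to $\hat V$ is at most $\|\hat M-M^*\|_F/\sigma_K^*$. Now apply Theorem 1. ∎
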